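\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}

\title{Contraction of Quantum $f$-Divergences:\\
A Reduction to Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy offered by a noisy quantum device depends on how strongly its noise contracts divergences between states. For the hockey-stick divergence, Hirche, Rouz\'e and Stilck Fran\c{c}a showed that the contraction coefficient can be read off from pairs of orthogonal pure inputs.

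We strengthen their theorem to one that covers the relative entropy and every $f$-divergence defined by a hockey-stick integral. The orthogonal pure inputs of a quantum channel determine a classical symmetric channel with one input bit, and every linear or concave data-processing inequality for this classical channel also holds for the quantum one. As a consequence, the largest relative entropy contraction coefficient of an $(\epsilon,\delta)$-locally private quantum channel is exactly $\delta+(1-\delta)\tanh^2(\epsilon/2)$. The previous bound had the first power of the hyperbolic tangent. We also obtain the exact coefficient of every unitarily covariant channel, including depolarizing noise in any dimension. Finally, we show that the classical route to such results is closed. A Hellinger bound whose quantum version was left open by Cheng, Hirche and Rouz\'e is false, and the contraction coefficient cannot in general be approximated on input subspaces containing any fixed proper fraction of the dimensions.
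\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{oise} makes data harder to tell apart. This protects the people who supply the data, and it also limits what can be learned from it. Both effects are measured by contraction coefficients, which give the largest fraction of a divergence between two inputs that can survive a channel. They are defined by an optimization over all pairs of states, so they become useful only when this optimization can be simplified.

For differential privacy the relevant quantity is the hockey-stick divergence $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)^+$ with $\gamma\geq1$. Extending results for the trace distance~\cite{Ruskai} and for classical channels~\cite{ADC}, Hirche, Rouz\'e and Stilck Fran\c{c}a proved in~\cite[Theorem II.2]{HRF} that its contraction coefficient under a channel $\cN$ equals
\begin{align}\label{Eq:profile}
\delta_\cN(\gamma):=\max_{\psi\perp\varphi}E_\gamma(\cN(\psi)\|\cN(\varphi)),
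\end{align}
where $\psi$ and $\varphi$ are orthogonal pure states. We call the function $\delta_\cN$ the \emph{profile} of $\cN$. Nuradha, George and Hirche later used the profile to give non-linear bounds on $E_\gamma$~\cite{NGH}.

Many applications need the coefficient $\eta_D$ of the relative entropy instead. Classically, Ordentlich and Polyanskiy showed that two input letters suffice to compute it~\cite{OP}. Together with a Hellinger bound for binary-input channels~\cite{PW}, this leads to the sharp estimate $\eta_D\leq\tanh^2(\epsilon/2)$ of Asoodeh and Zhang for $\epsilon$-locally private channels~\cite{AZ}. In the quantum case, Hirche and Tomamichel proved $\eta_D(\cN)\leq\delta_\cN(1)$~\cite{HT}, which uses a single point of the profile. For private channels this yields only $\tanh(\epsilon/2)$~\cite{CHR,NW}. Cheng, Hirche and Rouz\'e pointed out the gap and asked for a quantum version of the Hellinger bound~\cite[Equations (4.11)--(4.14)]{CHR}.

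Here we determine the best bound that the whole profile implies, for the relative entropy and for all the $f$-divergences of~\cite{HT}. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{Sec:main} contains the main theorem. It compares any quantum channel with the binary-input symmetric channel that has the same profile. For $E_\gamma$ it returns the theorem of~\cite{HRF}, and for the relative entropy it gives
\begin{align*}
\eta_D(\cN)\leq 8\int_1^\infty\frac{\delta_\cN(\gamma)}{(1+\gamma)^3}\,d\gamma .
\end{align*}
\item Section~\ref{Sec:LDP} finds the exact worst-case contraction of each of these divergences under $(\epsilon,\delta)$-local differential privacy. This closes the gap described above.
\item Section~\ref{Sec:noise} gives exact coefficients for covariant channels and sharp bounds for layered algorithms with global depolarizing noise.
\item Section~\ref{Sec:limits} shows that the Hellinger bound and the two-letter theorem both fail for quantum inputs. The second failure persists, with a dimension-independent gap, for subspaces of proportional dimension.
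\end{itemize}

\noindent\textbf{Notations}: Quantum systems are finite-dimensional, inputs have dimension at least two, and logarithms are natural. We write $X^+$ for the positive part of a Hermitian operator or a real number, $\|\cdot\|_p$ for the Schatten norms, and $\psi$ for the pure state $|\psi\rangle\langle\psi|$. Commutators and anticommutators are $[\cdot,\cdot]$ and $\{\cdot,\cdot\}$, and $\EE$ denotes expectation. Distributions on finite sets are identified with diagonal states. For general probability measures, $E_\gamma(P\|Q)=\sup_A(P(A)-\gamma Q(A))$.

\section{The hockey-stick profile of a channel}\label{Sec:main}

We call $\DD$ an \emph{integral divergence} if
\begin{align}\label{Eq:integral}
\DD(\rho\|\sigma)=\int E_\gamma(\rho\|\sigma)\,\mu(d\gamma)+\int E_\gamma(\sigma\|\rho)\,\nu(d\gamma)
\end{align}
for some $\sigma$-finite measures $\mu,\nu$ on $[1,\infty)$. Each $E_\gamma$ is of this form. So are the quantum $f$-divergences $D_f$ of~\cite{HT}, where $f$ is convex and twice differentiable, $\mu(d\gamma)=f''(\gamma)d\gamma$ and $\nu(d\gamma)=\gamma^{-3}f''(1/\gamma)d\gamma$. They agree with the classical $f$-divergences on commuting states. By Frenkel's formula~\cite{Frenkel}, in the form of~\cite[Corollary 2.3]{HT}, the choice $f(x)=x\log x$ gives the relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$.

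The contraction coefficient $\eta_\DD(\cN)$ is the least $\eta\geq0$ such that $\DD(\cN(\rho)\|\cN(\sigma))\leq\eta\,\DD(\rho\|\sigma)$ whenever $\DD(\rho\|\sigma)<\infty$. If $f$ is operator convex and not affine, then $\eta_{D_f}=\eta_D$~\cite[Equation (1.11)]{HT}. All our results on $\eta_D$ therefore apply to these $f$ as well.

The classical channels in our comparison are the usual mixtures of binary symmetric channels. Let $S$ be a random variable in $[0,1]$. On input $x\in\{+1,-1\}$, the channel $W_S$ draws $S$ and outputs $(S,x)$ with probability $(1+S)/2$ and $(S,-x)$ otherwise. Put
\begin{align}\label{Eq:F}
F^S_\gamma(t):=\EE\Big(St-(\gamma-1)\frac{1-S}{2}\Big)^+,\qquad 0\leq t\leq1 .
\end{align}
This function of $t$ is convex and non-decreasing, and it vanishes at zero. We say that $S$ \emph{dominates} $\cN$ if $\delta_\cN(\gamma)\leq F^S_\gamma(1)$ for all $\gamma\geq1$. Our first lemma shows that equality can always be arranged.

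\begin{lemma}\label{Lem:channel}
For every channel $\cN$ there is a random variable $S_\cN\in[0,1]$, unique in law, with $\delta_\cN(\gamma)=F^{S_\cN}_\gamma(1)$ for all $\gamma\geq1$. Equivalently,
\begin{align}\label{Eq:G}
\EE(S_\cN-u)^+=(1-u)\,\delta_\cN(\gamma),\qquad u=\frac{\gamma-1}{\gamma+1}.
\end{align}
\end{lemma}
\begin{proof}
The two conditions are equivalent because $S-(\gamma-1)(1-S)/2=(S-u)/(1-u)$. The right-hand side of Equation~\eqref{Eq:G} is
\begin{align*}
G(u)&:=\max_{\psi\perp\varphi}\tr\big((1-u)\cN(\psi)-(1+u)\cN(\varphi)\big)^+\\
&\phantom{:}=\max_{\psi\perp\varphi}\frac12\big\|\cN(\psi-\varphi)-u\,\cN(\psi+\varphi)\big\|_1-u .
\end{align*}
This is a non-negative, continuous, convex function on $[0,1]$ with $G(1)=0$. Exchanging $\psi$ and $\varphi$ has the same effect on the norm as changing the sign of $u$. The average of these two norms is at least $\|\cN(\psi-\varphi)\|_1$, so $G(u)\geq G(0)-u$. Hence all slopes of $G$ lie in $[-1,0]$, and Lemma~\ref{Lem:convex} applies.
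\end{proof}

The inequality in the next lemma is a restatement of~\cite[Lemma 1]{NGH}, whose classical version goes back to~\cite{BBGG}. The equality is known for a single binary symmetric channel~\cite{ZA}. We include the short proofs.

\begin{lemma}\label{Lem:nonlinear}
Let $S$ dominate $\cN$. For all $\gamma\geq1$, all states $\rho,\sigma$ and all distributions $p,q$ on $\{+1,-1\}$,
\begin{align}
E_\gamma(\cN(\rho)\|\cN(\sigma))&\leq F^S_\gamma(E_\gamma(\rho\|\sigma)),\label{Eq:quantumF}\\
E_\gamma(W_Sp\|W_Sq)&=F^S_\gamma(E_\gamma(p\|q)).\label{Eq:binaryF}
\end{align}
\end{lemma}
\begin{proof}
Let $t=E_\gamma(\rho\|\sigma)$. If $t=0$, then $\rho\leq\gamma\sigma$ and both sides of Equation~\eqref{Eq:quantumF} vanish. Otherwise set $\beta=1+(\gamma-1)/t$. The positive and negative parts of $\rho-\gamma\sigma$ have traces $t$ and $t\beta$. Their spectral decompositions express $\rho-\gamma\sigma$ as a convex combination of operators $t(\psi-\beta\varphi)$ with $\psi\perp\varphi$. Since $X\mapsto\tr X^+$ is convex,
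\begin{align}\label{Eq:beta}
E_\gamma(\cN(\rho)\|\cN(\sigma))\leq t\,\delta_\cN(\beta)\leq t\,F^S_\beta(1)=F^S_\gamma(t).
\end{align}
For the second claim, conditioning on $S$ gives
\begin{align*}
E_\gamma(W_Sp\|W_Sq)=\EE\sum_{x=\pm1}\Big(S\,(p(x)-\gamma q(x))-(\gamma-1)\frac{1-S}{2}\Big)^+ .
\end{align*}
The two numbers $p(x)-\gamma q(x)$ add up to $1-\gamma\leq0$. At most one of them is positive, and that one equals $E_\gamma(p\|q)$. A non-positive one contributes nothing to the sum.
\end{proof}

We also need a binary description of the inputs. A quantum pair has the same hockey-stick divergences as a suitable classical pair, an idea found in work on relative Lorenz curves~\cite{BG} and layer cake representations~\cite{LHC}. We combine it with the standard decomposition of a centered law into two-point laws.

\begin{lemma}\label{Lem:pair}
For any states $\rho,\sigma$ there is a random pair $(p,q)$ of distributions on $\{+1,-1\}$ such that, for all $\gamma\geq1$,
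\begin{align}
E_\gamma(\rho\|\sigma)=\EE\,E_\gamma(p\|q),\qquad E_\gamma(\sigma\|\rho)=\EE\,E_\gamma(q\|p).
\end{align}
\end{lemma}
\begin{proof}
For $u\in[-1,1]$ let
\begin{align*}
G_{\rho,\sigma}(u):=\frac12\tr\big((1-u)\rho-(1+u)\sigma\big)^+
=\max_{0\leq M\leq\Id}\tr M\Big(\frac{\rho-\sigma}{2}-u\,\frac{\rho+\sigma}{2}\Big).
\end{align*}
With $u=(\gamma-1)/(\gamma+1)$ we have
\begin{align*}
E_\gamma(\rho\|\sigma)=\frac{2G_{\rho,\sigma}(u)}{1-u},\qquad
E_\gamma(\sigma\|\rho)=\frac{2(G_{\rho,\sigma}(-u)-u)}{1-u}.
\end{align*}
It is therefore enough to achieve $\EE\,G_{p,q}=G_{\rho,\sigma}$.

The function $G_{\rho,\sigma}$ is convex, has slopes in $[-1,0]$ and vanishes at $1$. By Lemma~\ref{Lem:convex} it equals $\EE(Z-u)^+$ for some $Z\in[-1,1]$, and $G_{\rho,\sigma}(-1)=1$ gives $\EE Z=0$. If $Z=0$ almost surely, take $p=q$. Otherwise put $m=\EE Z^+=\EE(-Z)^+$. For $a,b>0$ let $\pi_{a,b}$ be the centered law on $\{a,-b\}$. The law of $Z$ is the mixture of the $\pi_{a,b}$ with weights
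\begin{align*}
\frac{a+b}{m}\Pr(Z\in da)\Pr(-Z\in db),
\end{align*}
together with the point mass at zero with weight $\Pr(Z=0)$.

Draw a component $\pi$ of this mixture and define $p(z)=(1+z)\pi(z)$ and $q(z)=(1-z)\pi(z)$. Since $\pi$ is centered, these are probability distributions on at most two points, which we relabel by $\pm1$. Finally $G_{p,q}(u)=\sum_z\pi(z)(z-u)^+$, whose average is $\EE(Z-u)^+$.
\end{proof}

We can now state the main theorem. Its proof rests on the fact that the bound in Equation~\eqref{Eq:quantumF} is convex and is attained by one classical channel on every binary pair and at every $\gamma$. It can therefore be averaged over Lemma~\ref{Lem:pair}, although the states $\rho$ and $\sigma$ themselves have not been decomposed.

We call orthogonal pure states $\psi,\varphi$ an \emph{extremal pair} of $\cN$ if
\begin{align*}
E_\gamma(\cN(\psi)\|\cN(\varphi))=E_\gamma(\cN(\varphi)\|\cN(\psi))=\delta_\cN(\gamma)\quad\text{for all }\gamma\geq1 .
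\end{align*}

\begin{theorem}\label{Thm:main}
Let $\rho,\sigma$ be states and let $(p,q)$ be the random pair of Lemma~\ref{Lem:pair}. For every channel $\cN$, every $S$ dominating $\cN$ and every integral divergence $\DD$,
\begin{align}\label{Eq:main}
\DD(\rho\|\sigma)=\EE\,\DD(p\|q),\qquad
\DD(\cN(\rho)\|\cN(\sigma))\leq\EE\,\DD(W_Sp\|W_Sq),
\end{align}
where the expectations are over $(p,q)$. In particular,
\begin{align}\label{Eq:eta}
\eta_\DD(\cN)\leq\eta_\DD(W_S).
\end{align}
For $S=S_\cN$, Equation~\eqref{Eq:eta} is an equality in each of the following cases:
\begin{itemize}
\item[(a)] $\DD=E_\gamma$ and $\cN$ is arbitrary. Both sides then equal $\delta_\cN(\gamma)$.
\item[(b)] $\cN$ has an extremal pair and $\DD$ is arbitrary.
\end{itemize}
\end{theorem}
\begin{proof}
For each $\gamma\geq1$,
\begin{align*}
E_\gamma(\cN(\rho)\|\cN(\sigma))
&\leq F^S_\gamma\big(\EE\,E_\gamma(p\|q)\big)\\
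&\leq\EE\,F^S_\gamma\big(E_\gamma(p\|q)\big)\\
&=\EE\,E_\gamma(W_Sp\|W_Sq).
\end{align*}
The first step uses Equation~\eqref{Eq:quantumF} and Lemma~\ref{Lem:pair}, the second is Jensen's inequality, and the third is Equation~\eqref{Eq:binaryF}. The same chain holds with the arguments exchanged. Integrating against $\mu$ and $\nu$ and using Tonelli's theorem gives the inequality in Equation~\eqref{Eq:main}. The identity follows from Lemma~\ref{Lem:pair} in the same way. If $\DD(\rho\|\sigma)$ is finite, then so is $\DD(p\|q)$ almost surely, and Equation~\eqref{Eq:eta} follows.

Now let $S=S_\cN$. For (a), convexity gives $F^S_\gamma(t)\leq tF^S_\gamma(1)=t\delta_\cN(\gamma)$, so $\eta_{E_\gamma}(W_S)\leq\delta_\cN(\gamma)$. Orthogonal states have $E_\gamma=1$, so $\delta_\cN(\gamma)\leq\eta_{E_\gamma}(\cN)$.

For (b), let $\psi,\varphi$ be an extremal pair and put $\rho_p=p(+1)\psi+p(-1)\varphi$ for each binary distribution $p$. Then $\DD(\rho_p\|\rho_q)=\DD(p\|q)$. If $t=E_\gamma(p\|q)>0$, the operator $\rho_p-\gamma\rho_q$ equals $t(\psi-\beta\varphi)$ or $t(\varphi-\beta\psi)$, so Equation~\eqref{Eq:beta} holds with equality. If $t=0$, both output divergences vanish. By Equation~\eqref{Eq:binaryF} and integration,
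\begin{align}\label{Eq:extremal}
\DD(\cN(\rho_p)\|\cN(\rho_q))=\DD(W_Sp\|W_Sq)
\end{align}
for all $p,q$. This proves the reverse of Equation~\eqref{Eq:eta}.
\end{proof}

Case (a) is~\cite[Theorem II.2]{HRF}. The channel $W_{S_\cN}$ has the same profile as $\cN$. Thus, once classical channels with general output alphabets are admitted, Equation~\eqref{Eq:eta} is the best possible bound in terms of the profile, for every profile and every $\DD$.

Non-linear inequalities transfer as well. Let $\DD$ and $\DD'$ be integral divergences, let $\Phi:[0,\infty)\to[0,\infty)$ be concave, and suppose that $\DD'(W_Sp\|W_Sq)\leq\Phi(\DD(p\|q))$ for all binary pairs of finite divergence. Equation~\eqref{Eq:main} and Jensen's inequality then give
\begin{align}
\DD'(\cN(\rho)\|\cN(\sigma))\leq\Phi(\DD(\rho\|\sigma))
\end{align}
whenever $\DD(\rho\|\sigma)<\infty$. For the relative entropy, the linear bound has a closed form.

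\begin{corollary}\label{Cor:relent}
We have $\eta_D(W_S)=\EE S^2$. Consequently, every channel satisfies
\begin{align}\label{Eq:relent}
\eta_D(\cN)\leq\EE S_\cN^2=8\int_1^\infty\frac{\delta_\cN(\gamma)}{(1+\gamma)^3}\,d\gamma ,
\end{align}
with equality if $\cN$ has an extremal pair.
\end{corollary}
\begin{proof}
The first statement is the classical computation for binary symmetric channels~\cite{AG}. If $p$ and $q$ have means $x$ and $y$, Taylor's formula gives
\begin{align*}
D(p\|q)=\int_0^1\frac{(1-t)(x-y)^2}{1-(y+t(x-y))^2}\,dt .
\end{align*}
Conditioned on $S$, the channel multiplies both means by $S$. This multiplies the divergence by at most $S^2$, and the factor tends to $S^2$ when $y=0$ and $x\to0$. Averaging over $S$ gives $\eta_D(W_S)=\EE S^2$.

It remains to apply Theorem~\ref{Thm:main} and to insert Equation~\eqref{Eq:G} into $\EE S^2=2\int_0^1\EE(S-u)^+du$, using $1-u=2/(1+\gamma)$ and $du=2\,d\gamma/(1+\gamma)^2$.
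\end{proof}

In this notation the bound of~\cite{HT} reads $\eta_D(\cN)\leq\EE S_\cN$. Equation~\eqref{Eq:relent} is strictly better unless $S_\cN\in\{0,1\}$ almost surely, that is, unless the profile is constant.

\section{Local quantum differential privacy}\label{Sec:LDP}

A channel $\cA$ is $(\epsilon,\delta)$-locally differentially private, or $(\epsilon,\delta)$-LDP, if $E_{e^\epsilon}(\cA(\rho)\|\cA(\sigma))\leq\delta$ for all states $\rho,\sigma$~\cite{HRF}. Write
\begin{align*}
s_\epsilon:=\frac{e^\epsilon-1}{e^\epsilon+1}=\tanh(\epsilon/2).
\end{align*}
The largest trace distance coefficient of such a channel is $\delta+(1-\delta)s_\epsilon$~\cite[Theorem 5]{NW}; see also~\cite{CHR} for $\delta=0$. By~\cite{HT}, this number also bounds $\eta_D$.

Let $R_{\epsilon,\delta}$ be the channel $W_S$ in which $S=1$ with probability $\delta$ and $S=s_\epsilon$ otherwise. This is the randomized response mechanism used in the classical composition theorem~\cite{KOV}. It turns out to be extremal among all quantum mechanisms.

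\begin{theorem}\label{Thm:LDP}
Fix $\epsilon\geq0$, $\delta\in[0,1]$ and an input dimension. For every integral divergence $\DD$,
\begin{align}
\max_{\cA\ (\epsilon,\delta)\text{-LDP}}\eta_\DD(\cA)=\eta_\DD(R_{\epsilon,\delta}).
\end{align}
In particular,
\begin{align}\label{Eq:LDP}
\max_{\cA\ (\epsilon,\delta)\text{-LDP}}\eta_D(\cA)=\delta+(1-\delta)\Big(\frac{e^\epsilon-1}{e^\epsilon+1}\Big)^2 .
\end{align}
\end{theorem}
\begin{proof}
Let $\cA$ be $(\epsilon,\delta)$-LDP and put $G(u)=\EE(S_\cA-u)^+$. Equation~\eqref{Eq:G} gives $G(s_\epsilon)\leq(1-s_\epsilon)\delta$. Since $G$ is convex, has slopes at least $-1$ and vanishes at $1$,
\begin{align*}
G(u)\leq
\begin{cases}
(1-s_\epsilon)\delta+s_\epsilon-u,&0\leq u\leq s_\epsilon,\\
(1-u)\delta,&s_\epsilon\leq u\leq1 .
\end{cases}
\end{align*}
The right-hand side is $\EE(S-u)^+$ for the variable $S$ defining $R_{\epsilon,\delta}$. Hence $S$ dominates $\cA$, and Theorem~\ref{Thm:main} gives the upper bound.

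For the converse, perform any non-trivial two-outcome projective measurement and send the result through $R_{\epsilon,\delta}$. This channel is $(\epsilon,\delta)$-LDP by Equation~\eqref{Eq:binaryF}, because $F^S_{e^\epsilon}(1)=\delta$. It acts as $R_{\epsilon,\delta}$ on mixtures of two pure states, one from the range of each projection. Equation~\eqref{Eq:LDP} now follows from Corollary~\ref{Cor:relent}.
\end{proof}

For $\delta=0$ this is the classical constant of~\cite{AZ}, and it proves the quantum version of~\cite[Equation (4.13)]{CHR}. For small $\epsilon$ the bound drops from about $\epsilon/2$ to about $\epsilon^2/4$. The same factor bounds the contraction of the Holevo information of any ensemble, since that quantity is an average of relative entropies.

\section{Applications to covariant noise}\label{Sec:noise}

\subsection{Unitarily covariant channels}

Call $\cN$ unitarily covariant if for every input unitary $U$ there is an output unitary $V_U$ with $\cN(U\rho U^\dagger)=V_U\cN(\rho)V_U^\dagger$ for all $\rho$. Depolarizing channels, Werner--Holevo channels and universal cloners are examples. Let $\chi^2$ denote $D_f$ for $f(x)=(x-1)^2$. By~\cite[Equation (2.62)]{HT},
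\begin{align*}
\chi^2(\rho\|\sigma)=\int_0^\infty\tr\Big[\big((\rho-\sigma)(\sigma+t\Id)^{-1}\big)^2\Big]dt .
\end{align*}
For covariant channels no optimization is left.

\begin{corollary}\label{Cor:covariant}
If $\cN$ is unitarily covariant, then $\eta_\DD(\cN)=\eta_\DD(W_{S_\cN})$ for every integral divergence. For any orthogonal pure states $\psi,\varphi$,
\begin{align}\label{Eq:covariant}
\eta_D(\cN)=\chi^2\Big(\cN(\psi)\,\Big\|\,\cN\Big(\frac{\psi+\varphi}{2}\Big)\Big).
\end{align}
\end{corollary}
\begin{proof}
Any two ordered orthonormal pairs are related by a unitary, so every such pair is extremal and Theorem~\ref{Thm:main}(b) applies. Use Equation~\eqref{Eq:extremal} with $p$ a point mass and $q$ uniform. It shows that the right-hand side of Equation~\eqref{Eq:covariant} is $\chi^2(W_{S_\cN}p\|W_{S_\cN}q)=\EE S_\cN^2$. This equals $\eta_D(\cN)$ by Corollary~\ref{Cor:relent}.
\end{proof}

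\subsection{Layered algorithms with depolarizing noise}

Let $\cD_\lambda(\rho)=(1-\lambda)\rho+\lambda\Id/d$ with $0\leq\lambda\leq1$. Its relative entropy coefficient is $(1-\lambda)^2$ for $d=2$~\cite{HR}, and an upper bound for general $d$ appears in~\cite[Remark 5.3]{BGSW}. We give the exact value, together with a sharp bound for the layered algorithms considered in~\cite{HRF}.

\begin{corollary}
In every dimension $d\geq2$,
\begin{align}\label{Eq:depol}
\eta_D(\cD_\lambda)=\frac{(1-\lambda)^2}{1-\lambda+2\lambda/d}.
\end{align}
Let $\cA=\cD_{\lambda_n}\circ\cC_n\circ\dots\circ\cD_{\lambda_1}\circ\cC_1$ with arbitrary channels $\cC_i$ on $\CC^d$, and put $\lambda_\star=1-\prod_i(1-\lambda_i)$. Then $\eta_\DD(\cA)\leq\eta_\DD(\cD_{\lambda_\star})$ for every integral divergence, with equality if all $\cC_i$ are unitary.
\end{corollary}
\begin{proof}
The two states in Equation~\eqref{Eq:covariant} commute. Their eigenvalues differ in two places, by $\pm(1-\lambda)/2$, and there the second state has eigenvalue $(1-\lambda)/2+\lambda/d$. This gives Equation~\eqref{Eq:depol}.

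Similarly, $\delta_{\cD_\lambda}(\gamma)=(1-\lambda-(\gamma-1)\lambda/d)^+$. By Equation~\eqref{Eq:beta}, a noise layer maps a pair with $E_\gamma\leq t$ to one with $E_\gamma\leq((1-\lambda)t-(\gamma-1)\lambda/d)^+$, and the $\cC_i$ do not increase $E_\gamma$. Iterating from $t=1$, as in~\cite[Lemma IV.2]{HRF}, gives $\delta_\cA\leq\delta_{\cD_{\lambda_\star}}$. Thus $S_{\cD_{\lambda_\star}}$ dominates $\cA$, and the bound follows from Theorem~\ref{Thm:main} and Corollary~\ref{Cor:covariant}. For unitary layers, $\cA$ is $\cD_{\lambda_\star}$ composed with a unitary.
\end{proof}

\section{Limits to further extensions}\label{Sec:limits}

In Theorem~\ref{Thm:main} the maximizing pure states may change with $\gamma$. Classically, one pair of letters is enough for $\eta_D$. We now show that this simplification is unavailable for quantum inputs, even when the output is classical.

We identify a POVM $\cM=\{M_y\}$ with its measurement channel and write $\cM|_V$ for the restriction to states supported on a subspace $V$. For a real function $h$ of the outcome, let $M[h]=\sum_yh_yM_y$. Let $L(a,b)=\int_0^1a^tb^{1-t}dt$ be the logarithmic mean. Working in an eigenbasis of a state $\sigma$ with eigenvalues $\lambda_i$, define
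\begin{align*}
\|Y\|_\sigma^2=\sum_{i,j}L(\lambda_i,\lambda_j)|Y_{ij}|^2,\qquad
g_\sigma(X)=\sum_{i,j}\frac{|X_{ij}|^2}{L(\lambda_i,\lambda_j)},\qquad
I_\sigma(X)=\sum_y\frac{(\tr M_yX)^2}{\tr M_y\sigma}.
\end{align*}
Here $X$ and $Y$ are Hermitian, $X$ is supported on the support of $\sigma$, and $0/0=0$. Since $L(a,0)=0$, the seminorm $\|Y\|_\sigma$ depends only on the compression of $Y$ to that support. Lemma~\ref{Lem:local} collects the standard facts about these quantities, including $\eta_D(\cM)=\sup I_\sigma(X)/g_\sigma(X)$ over traceless $X$.

\subsection{The Hellinger bound}

Let $B(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. For a classical channel, $\eta_D$ is at most the largest value of $1-B^2$ on a pair of outputs~\cite{PW,OP}. With $H_{1/2}=2(1-B)$, this is the bound $\eta_D\leq\sup(H_{1/2}-H_{1/2}^2/4)$ whose quantum version is posed as an open problem after~\cite[Equation (4.14)]{CHR}. It fails even if all pairs of input states are allowed.

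\begin{proposition}
There is a three-outcome qubit measurement with
\begin{align}
\eta_D(\cM)>\max_{\rho,\sigma}\big(1-B(\cM(\rho),\cM(\sigma))^2\big).
\end{align}
\end{proposition}
\begin{proof}
Let $n_1,n_2,n_3$ be coplanar unit vectors at mutual angles $2\pi/3$, let $\vec\tau$ be the vector of Pauli matrices, and put $M_j=(\Id+s\,n_j\cdot\vec\tau)/3$ for small $s>0$. Take $\sigma=(\Id+r\,n_1\cdot\vec\tau)/2$ and $X=e\cdot\vec\tau/2$, where $e$ is a unit vector in the plane orthogonal to $n_1$. With $r=3s/4$,
\begin{align}\label{Eq:trine}
\eta_D(\cM)\geq\frac{I_\sigma(X)}{g_\sigma(X)}=\frac{s^2}{2-sr}\cdot\frac{r}{\operatorname{artanh}r}=\frac{s^2}{2}+\frac{3s^4}{32}+O(s^6).
\end{align}

Now take any two states and write the projections of their Bloch vectors onto the plane as $m\pm x$, so that $|m|^2+|x|^2\leq1$. Put $a_j=s\,n_j\cdot m$ and $b_j=s\,n_j\cdot x$. Averages over uniform $j$ satisfy
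\begin{align*}
\EE a=0,\qquad\EE b^2=\frac{s^2|x|^2}{2},\qquad\EE b^4=\frac{3s^4|x|^4}{8},\qquad|\EE ab^2|\leq\frac{s^3|m||x|^2}{4}.
\end{align*}
Expanding $B=\EE\sqrt{(1+a)^2-b^2}$ gives, uniformly in $m$ and $x$,
\begin{align*}
1-B^2&=\EE\big[b^2(1-a+a^2)\big]+\frac14\big(\EE b^4-(\EE b^2)^2\big)+O(s^5)\\
&\leq\frac{s^2}{2}(1-|m|^2)+\frac{s^3|m|}{4}+s^4|m|^2+\frac{s^4}{32}+O(s^5)\\
&\leq\frac{s^2}{2}+\frac{s^4}{16}+O(s^5).
\end{align*}
The last step maximizes the quadratic in $|m|$. For small $s$ this is below Equation~\eqref{Eq:trine}.
\end{proof}

\subsection{Restriction to a subspace}

A weaker quantum version of~\cite{OP} would allow arbitrary, possibly non-commuting, states on a two-dimensional subspace. This already fails for qutrits, and in general no proper subspace suffices.

\begin{proposition}
For every $d\geq3$ there is a three-outcome measurement on $\CC^d$ with $\eta_D(\cM|_V)<\eta_D(\cM)$ for every proper subspace $V$.
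\end{proposition}
\begin{proof}
Let $Z$ be diagonal with distinct entries in $[-1,1]$, including $\pm1$, and let $J=\frac12\sum_{i<d}(|i\rangle\langle i+1|+|i+1\rangle\langle i|)$. Define
\begin{align*}
M_{\pm1}=\frac{\Id}{4}\pm\frac{Z}{16}+\frac{J}{400},\qquad M_0=\frac{\Id}{2}-\frac{J}{200}.
\end{align*}
These operators are positive definite. Equation~\eqref{Eq:dual} gives
\begin{align*}
\eta:=\eta_D(\cM)=\max_{\sigma,h}\frac{\|M[h]\|_\sigma^2-(\tr\sigma M[h])^2}{\tr\sigma M[h^2]-(\tr\sigma M[h])^2},
\end{align*}
where $h$ is non-constant. The maximum exists because the ratio is continuous on all states and invariant under affine changes of $h$. Likewise, $\eta_D(\cM|_V)$ is the maximum over $\sigma$ supported on $V$. It thus suffices to show that $\sigma$ has full rank in every maximizer $(\sigma,h)$.

The choice $h_j=j$, with $\sigma$ uniform on the two extreme eigenvectors of $Z$, shows $\eta\geq1/32$. A two-valued $h$ is affinely equivalent to the indicator of one outcome. The spectra of $M_{\pm1}$ lie in $[0.185,0.315]$ and that of $M_0$ in $[0.495,0.505]$. Using $\|Y\|_\sigma^2\leq\tr\sigma Y^2$, the ratio for an indicator is at most $0.065^2/(0.185\cdot0.815)<1/32$. A maximizing $h$ therefore takes three distinct values.

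Put $Y=M[h]$ and $Q=M[h^2]$, after shifting $h$ so that $\tr\sigma Y=0$. The function
\begin{align*}
\Psi(\omega)=\|Y\|_\omega^2-\eta\tr\omega Q-(1-\eta)(\tr\omega Y)^2
\end{align*}
is non-positive on states and vanishes at $\sigma$. Let $P$ be the support projection of $\sigma$, and suppose that $P^\perp=\Id-P\neq0$.

First take $\omega=(1-t)\sigma+tP^\perp/\tr P^\perp$. If $PYP^\perp\neq0$, this block contributes at least a positive constant times $1/\log(1/t)$ to $\|Y\|_\omega^2$ as $t\to0$. All other changes in $\Psi$ are $O(t)$. This would make $\Psi$ positive, so $P$ commutes with $Y$.

Next take $\omega=e^{itA}\sigma e^{-itA}$, where $A$ is Hermitian with $PAP=P^\perp AP^\perp=0$. The compression of $e^{-itA}Ye^{itA}$ by $P$ changes only by $O(t^2)$. Stationarity of $\Psi$ therefore gives $\tr A[\sigma,Q]=0$ for all such $A$. Hence $\sigma QP^\perp=0$, and $P$ commutes with $Q$.

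Since $h$ takes three distinct values, the span of $\Id,Y,Q$ contains every $M_j$. Thus $P$ commutes with $Z$ and $J$. The first relation makes $P$ diagonal and the second then forces $P=\Id$, a contradiction.
\end{proof}

\subsection{A dimension-independent gap}

One might still hope that large subspaces approximate the coefficient. Quantum expanders rule this out.

\begin{theorem}
For every $\theta\in(0,1)$ there is a $c>0$ such that, for all sufficiently large $n$, some five-outcome measurement on $\CC^d$ with $d=4n$ satisfies
\begin{align}
\eta_D(\cM|_V)\leq\eta_D(\cM)-c\qquad\text{whenever }\dim V\leq\theta d .
\end{align}
\end{theorem}
\begin{proof}
We perturb a classical channel with coefficient $1/4$ in such a way that only states close to the maximally mixed one gain the full second-order term. There are two parameters, $r\in(0,1/8)$ and a small $\kappa>0$. Constants in $O(\cdot)$ may depend on $r$, but not on $n$, $V$ or $\kappa$.

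\emph{Construction.} Write $\CC^d=\CC^4\otimes\CC^n$, with block projections $\Pi_1,\dots,\Pi_4$, and take $U,U'$ from Lemma~\ref{Lem:expander}. Let $H$ be the Hermitian block matrix with zero diagonal blocks and
\begin{align*}
H_{12}=H_{13}=H_{14}=H_{34}=\Id,\qquad H_{23}=U,\qquad H_{24}=U'.
\end{align*}
Then $\|H\|_\infty\leq3$ and $\Pi_aH^2\Pi_a=3\Pi_a$. Set $r_1=r_2=0$, $r_3=r_4=r$ and
\begin{align*}
v_a=\frac14-r_a,\qquad y_a=(-1)^a\sqrt{1+\frac1{2v_a}},\qquad w_{ja}=\frac{y_a}{4(y_a-j)}\quad(j=-1,0,1).
\end{align*}
The $y_a$ are distinct, add up to zero and satisfy $3\leq y_a^2\leq3/(1-4r)$. Moreover, $w_{ja}\geq1/8$ and
\begin{align}\label{Eq:w}
\sum_jw_{ja}=\frac34+v_a,\quad\sum_jjw_{ja}=v_ay_a,\quad\sum_jj^2w_{ja}=v_ay_a^2,\quad w_{ja}=\frac14+\frac{jw_{ja}}{y_a}.
\end{align}
Let $Y_0=\sum_ay_a\Pi_a$ and $K=i[Y_0,H]$, and put $\alpha_0=1$ and $\alpha_{\pm1}=-1/2$. The five POVM elements are
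\begin{align*}
M_j=\sum_aw_{ja}\Pi_a+\kappa\alpha_jK\quad(j=-1,0,1),\qquad r\Pi_3,\qquad r\Pi_4 .
\end{align*}
They add up to $\Id$, and $M_j\geq\Id/16$ for small $\kappa$.

\emph{Lower bound on the full space.} Let $T$ be the Hermitian matrix with zero diagonal blocks and $T_{ab}=24iH_{ab}/(y_a-y_b)$ for $a\neq b$. Then $i[T,Y_0]=24H$ and $\|T\|_\infty=O(1)$. Take
\begin{align*}
\sigma=\frac{\Id+\kappa T}{d},\qquad X=\int_0^1\sigma^tY_0\sigma^{1-t}dt .
\end{align*}
We have $\tr X=\tr\sigma Y_0=0$ and $g:=g_\sigma(X)=\tr XY_0=\|Y_0\|_\sigma^2$. Let $h$ equal $j$ on the outcome $M_j$ and $y_a$ on the outcome $r\Pi_a$. By Equation~\eqref{Eq:w}, $M[h]=Y_0/4$ and $M[h^2]=Y_0^2/4-\kappa K$. Equation~\eqref{Eq:variational} gives
\begin{align*}
I_\sigma(X)\geq\frac g4-\frac14\big(\tr\sigma Y_0^2-\|Y_0\|_\sigma^2\big)+\kappa\tr\sigma K .
\end{align*}
Here $\tr\sigma K=24\kappa\tr H^2/d=72\kappa$. For bounded real $t,t'$, the arithmetic mean of $1+\kappa t$ and $1+\kappa t'$ exceeds their logarithmic mean by $(1+O(\kappa))\kappa^2(t-t')^2/12$. Therefore
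\begin{align*}
\tr\sigma Y_0^2-\|Y_0\|_\sigma^2=(1+O(\kappa))\frac{\kappa^2}{12d}\|[T,Y_0]\|_2^2=144\kappa^2+O(\kappa^3).
\end{align*}
It follows that $I_\sigma(X)\geq g/4+36\kappa^2-O(\kappa^3)$. Since $g\leq3/(1-4r)$,
\begin{align}\label{Eq:lower}
\eta_D(\cM)\geq\frac14+12(1-4r)\kappa^2-O(\kappa^3).
\end{align}

\emph{A basic inequality on $V$.} Now let $\sigma$ have support $V$, and let $X$ be traceless and supported on $V$, with $g_\sigma(X)=1$. We bound $I:=I_\sigma(X)$ from above and may assume $I\geq1/4$. Put $\xi=\sqrt\sigma$, $p_a=\tr\Pi_a\sigma$ and $x_a=\tr\Pi_aX$. By Lemma~\ref{Lem:local},
\begin{align}\label{Eq:test}
2\tr XA-\tr\sigma A^2\leq1\quad\text{for every Hermitian }A.
\end{align}
In particular, $(\tr XA)^2\leq\tr\sigma A^2$ and $\sum_ax_a^2/p_a\leq1$. The numbers $h_j=\tr M_jX/\tr M_j\sigma$ are thus $O(1)$. Fit them by a multiple of $j$ in the least-squares sense, setting
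\begin{align*}
b_a=\frac{\sum_jjw_{ja}h_j}{v_ay_a^2},\qquad z_a=b_ay_a,\qquad e_a=\sum_jw_{ja}(h_j-b_aj)^2 .
\end{align*}
Equation~\eqref{Eq:w} gives $\sum_jw_{ja}h_j=\frac14\sum_jh_j+v_az_a$ and $\sum_jw_{ja}h_j^2=v_az_a^2+e_a$. Define
\begin{align*}
Y=\sum_az_a\Pi_a,\qquad e=\sum_ap_ae_a,\qquad\Delta=1-2\tr XY+\tr\sigma Y^2,\\
\Gamma=2\Big(\sum_j\alpha_jh_j\Big)\tr XK-\Big(\sum_j\alpha_jh_j^2\Big)\tr\sigma K .
\end{align*}
Using $\sum_ax_a=0$ and $v_a+r_a=1/4$, we obtain
\begin{align*}
I&=\sum_j\big(2h_j\tr M_jX-h_j^2\tr M_j\sigma\big)+\sum_ar_a\frac{x_a^2}{p_a}\\
&=\frac{1-\Delta}{4}-e+\sum_ar_a\frac{(x_a-z_ap_a)^2}{p_a}+\kappa\Gamma .
\end{align*}
Since $\sum_a(x_a-z_ap_a)^2/p_a=\sum_ax_a^2/p_a-(1-\Delta)\leq\Delta$, this yields
\begin{align}\label{Eq:basic}
0\leq I-\frac14\leq-\frac{1-4r}{4}\Delta-e+\kappa\Gamma .
\end{align}
Lemma~\ref{Lem:local} also gives $\Delta\geq\frac13\|[\xi,Y]\|_2^2\geq0$. As $\Gamma=O(1)$, we conclude that $\Delta+e=O(\kappa)$.

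\emph{Consequences of near-optimality.} Choose $a$ with $p_a\geq1/4$ and put $b=b_a$. Then $h_j=bj+O(\sqrt e)$ for all $j$, and hence
\begin{align}\label{Eq:pinning}
z_{a'}=by_{a'}+O(\sqrt\kappa)\ \text{ for all }a',\qquad
\sum_j\alpha_jh_j=O(\sqrt e),\qquad
\sum_j\alpha_jh_j^2=-b^2+O(\sqrt\kappa).
\end{align}
From $\tr XY\leq(\tr\sigma Y^2)^{1/2}$ we get $(1-(\tr\sigma Y^2)^{1/2})^2\leq\Delta$. Thus $b^2\tr\sigma Y_0^2=1+O(\sqrt\kappa)$. In particular, $|b|$ is bounded away from zero and $3b^2\leq1+O(\sqrt\kappa)$.

Let $t=|b|\,\|[\xi,Y_0]\|_2$. We have $\|[\xi,Y]\|_2^2=\sum_{a,a'}(z_a-z_{a'})^2\|\Pi_a\xi\Pi_{a'}\|_2^2$, and the $y_a$ are distinct. Therefore
\begin{align}\label{Eq:Delta}
\Delta\geq(1-O(\sqrt\kappa))\,t^2/3 .
\end{align}
Consequently, the block-diagonal part $\xi_0=\bigoplus_a\xi_a$ of $\xi$ satisfies $\|\xi-\xi_0\|_2=O(\sqrt\kappa)$, and so $\|\sigma-\xi_0^2\|_1=O(\sqrt\kappa)$.

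Apply Equation~\eqref{Eq:test} to $A=Y+uK$ and optimize over real $u$. This gives $|\tr XK-\operatorname{Re}\tr\sigma YK|\leq\|K\|_\infty\sqrt\Delta$. The diagonal blocks of $YK$ vanish, so $\tr\sigma YK=O(\sqrt\kappa)$ and hence $\tr XK=O(\sqrt\kappa)$. By Equation~\eqref{Eq:pinning}, the first term of $\kappa\Gamma$ is $O(\kappa^{3/2}\sqrt e)$, which is at most $e+O(\kappa^3)$.

For the second term we use $\tr\sigma K=i\tr([\xi,Y_0]\{\xi,H\})$ and the Cauchy--Schwarz inequality. Equations~\eqref{Eq:basic}--\eqref{Eq:Delta} then give
\begin{align}
I-\frac14&\leq-(1-O(\sqrt\kappa))\frac{1-4r}{12}\,t^2+(1+O(\sqrt\kappa))\,\kappa|b|\,t\,\|\{\xi,H\}\|_2+O(\kappa^3)\nonumber\\
&\leq\frac{\kappa^2}{1-4r}\|\{\xi,H\}\|_2^2+O(\kappa^{5/2}),\label{Eq:anticomm}
\end{align}
where we maximized over $t$ and used $3b^2\leq1+O(\sqrt\kappa)$. By the parallelogram law and $\Pi_aH^2\Pi_a=3\Pi_a$,
\begin{align}\label{Eq:parallelogram}
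\|\{\xi,H\}\|_2^2=4\tr\sigma H^2-\|[\xi,H]\|_2^2=12-\|[\xi_0,H]\|_2^2+O(\sqrt\kappa).
\end{align}

\emph{Expansion.} Put $\ell=\|[\xi_0,H]\|_2$. The blocks $(1,a)$ of this commutator show that $\|\xi_a-\xi_1\|_2\leq\ell$. The blocks $(2,3)$ and $(2,4)$ then show that $[\xi_1,U]$ and $[\xi_1,U']$ have Hilbert--Schmidt norm at most $3\ell$. By Lemma~\ref{Lem:expander}, $\xi_1$ is within $30\ell$ of a multiple of the identity. Hence $\xi_0$ is within $62\ell$ of such a multiple. On the other hand, $\xi$ has rank at most $\theta d$, so its squared distance from the multiples of the identity is $1-(\tr\xi)^2/d\geq1-\theta$. Thus $\ell^2\geq(1-\theta)/62^2-O(\sqrt\kappa)$, and Equations~\eqref{Eq:anticomm} and~\eqref{Eq:parallelogram} imply
\begin{align}\label{Eq:upper}
\eta_D(\cM|_V)\leq\frac14+\frac{12-(1-\theta)/62^2}{1-4r}\,\kappa^2+O(\kappa^{5/2}).
\end{align}
Choose $r$ so small that $12(1-4r)^2>12-(1-\theta)/62^2$, and then fix a sufficiently small $\kappa$. Equations~\eqref{Eq:lower} and~\eqref{Eq:upper} leave a positive gap that does not depend on $n$ or $V$.
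\end{proof}

\section{Conclusions}

The values of $E_\gamma$ on orthogonal pure inputs control the contraction of every integral divergence, through one classical channel with a binary input. The comparison is exact for covariant noise and for the worst locally private mechanism. It holds even though the relative entropy coefficient of a given channel may require inputs spread over almost the whole space.

Some questions remain. Our argument uses the representation in Equation~\eqref{Eq:integral}, so it does not address the Petz or sandwiched R\'enyi divergences. We have also not characterized the channels for which Equation~\eqref{Eq:relent} is an equality. Finally, we have not determined the profile of local depolarizing noise $\cD_\lambda^{\otimes k}$, a problem raised in~\cite{HRF}. If $|0\rangle^{\otimes k}$ and $|1\rangle^{\otimes k}$ form an extremal pair, Theorem~\ref{Thm:main} would give its coefficients for all integral divergences at once.

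\appendices
\section{Auxiliary lemmas}

The facts collected here are standard or quoted from the literature.

\begin{lemma}\label{Lem:convex}
Let $G:[a,1]\to\mathbb{R}$ be continuous and convex, with slopes in $[-1,0]$ and $G(1)=0$. There is a random variable $Z\in[a,1]$, unique in law, with $G(u)=\EE(Z-u)^+$ on $[a,1]$.
\end{lemma}
\begin{proof}
The negative of the right derivative of $G$ is non-increasing and right-continuous, with values in $[0,1]$. Take it as $\Pr(Z>u)$ for $a\leq u<1$, and put the remaining mass at $a$. The identity $\EE(Z-u)^+=\int_u^1\Pr(Z>v)\,dv$ gives both the formula and uniqueness.
\end{proof}

The next lemma uses the notation of Section~\ref{Sec:limits}. For the local description of $\eta_D$, see~\cite{LR,HR,HT}.

\begin{lemma}\label{Lem:local}
For a state $\sigma$ and a Hermitian $X$ supported on its support,
\begin{align}\label{Eq:variational}
g_\sigma(X)=\max_Y\big(2\tr XY-\|Y\|_\sigma^2\big),\qquad
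I_\sigma(X)=\max_h\big(2\tr XM[h]-\tr\sigma M[h^2]\big).
\end{align}
Every Hermitian $Y$ satisfies
\begin{align}\label{Eq:skew}
\tr\sigma Y^2-\|Y\|_\sigma^2\geq\frac13\|[\sqrt\sigma,Y]\|_2^2 .
\end{align}
Finally, with $\sigma$ positive definite, $X\neq0$ traceless and $h$ of non-zero variance,
\begin{align}\label{Eq:dual}
\eta_D(\cM)=\sup_{\sigma,X}\frac{I_\sigma(X)}{g_\sigma(X)}
=\sup_{\sigma,h}\frac{\|M[h]\|_\sigma^2-(\tr\sigma M[h])^2}{\tr\sigma M[h^2]-(\tr\sigma M[h])^2}.
\end{align}
\end{lemma}
\begin{proof}
Equation~\eqref{Eq:variational} follows by completing squares. The inequality $L(a,b)\leq\frac23\sqrt{ab}+\frac16(a+b)$ of~\cite{Carlson} is equivalent to $\frac12(a+b)-L(a,b)\geq\frac13(\sqrt a-\sqrt b)^2$. Summing it against $|Y_{ij}|^2$ gives Equation~\eqref{Eq:skew}.

For positive definite states and $X=\rho-\sigma$, Taylor's formula reads $D(\rho\|\sigma)=\int_0^1(1-t)g_{\sigma+tX}(X)\,dt$. The same formula with $I$ in place of $g$ holds for the outputs. This bounds the ratio of relative entropies by the first supremum, and scaling $X$ to zero gives the reverse inequality. Singular pairs are handled by mixing both states with the maximally mixed state, using joint convexity at the input and lower semicontinuity at the output.

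For traceless $X$, optimizing over shifts and scalings of $h$ in Equation~\eqref{Eq:variational} shows that $I_\sigma(X)$ is the supremum of $(\tr XM[h])^2$ divided by the variance of $h$. For fixed $Y$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sup_{\tr X=0}\frac{(\tr XY)^2}{g_\sigma(X)}=\|Y-(\tr\sigma Y)\Id\|_\sigma^2=\|Y\|_\sigma^2-(\tr\sigma Y)^2,
\end{align*}
attained at $X=\int_0^1\sigma^t(Y-(\tr\sigma Y)\Id)\sigma^{1-t}dt$ when this operator is non-zero. Exchanging the suprema proves the second equality in Equation~\eqref{Eq:dual}.
\end{proof}

\begin{lemma}[\cite{Hastings}]\label{Lem:expander}
For all sufficiently large $n$ there are unitaries $U,U'$ on $\CC^n$ such that every matrix $A$ satisfies
\begin{align}
\Big\|A-\frac{\tr A}{n}\Id\Big\|_2\leq5\big(\|[A,U]\|_2+\|[A,U']\|_2\big).
\end{align}
\end{lemma}
\begin{proof}
Let $U,U'$ be independent Haar unitaries, and let $\mathcal{E}$ be the average of the conjugations by $U$, $U'$ and their inverses. Hastings proved that the largest modulus of an eigenvalue of this self-adjoint map on traceless matrices converges in probability to $\sqrt3/2$. For large $n$ we can thus choose $U,U'$ for which it is at most $9/10$. For traceless $A$,
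\begin{align*}
\frac1{10}\|A\|_2\leq\|A-\mathcal{E}(A)\|_2\leq\frac12\big(\|[A,U]\|_2+\|[A,U']\|_2\big).
\end{align*}
The general case follows by subtracting a multiple of the identity.
\end{proof}

\end{document}
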